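# Off-Policy Learning Control without Spurious Equilibria Needs Superlinearly Many Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an incremental control algorithm with unrestricted linear features and linearly many weights can be free of spurious equilibria. Suppose that there are $K$ actions, that the discount factor is $\gamma$, and that $d$ features represent the optimal action-value function $Q^*$ exactly. Put $p=\ln K/\ln(1/\gamma)$. If $\gamma^2K\le1$, then $Q^*$ is the only equilibrium of Q-learning with uniformly random actions. We prove that if $\gamma^2K>1$, then *every* update rule with fewer than $d^{p/2-o(1)}$ weights has, on some instance, either no equilibrium or an equilibrium whose policy earns a vanishing fraction of the optimal value. The rule may be nonlinear, use several timescales and choose its own behavior policy. We require only that each update be computed from the weights and a bounded number of consecutive transitions. Below $d^{p/4-o(1)}$ weights, a stable equilibrium of a smooth rule can be turned into a stable spurious one. Conversely, $O(d^{p+1})$ weights suffice to remove all spurious equilibria. For two actions and $\gamma=0.99$, the exponent of the required number of weights lies between 34 and 69.

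---

An off-policy control algorithm tries to learn the optimal policy from experience that another policy has produced. With a lookup table, Q-learning does this (Watkins & Dayan, 1992). With linear function approximation it can diverge (Baird, 1995). Maei et al. (2010) asked for an algorithm with four properties: 1) linear approximation; 2) arbitrary features; 3) incremental updates whose memory and time are linear in the number $d$ of features; and 4) convergence to an equilibrium. Their algorithm, Greedy-GQ, obtains these by adding a second vector of $d$ weights. It may stop at a local optimum, however, and nothing is promised about the policy found there. They proposed two ways forward: preventing convergence to local minima, and letting the behavior policy change.

Many other repairs of Q-learning have followed, including matrix gains (Devraj & Meyn, 2017), coupled timescales (Carvalho et al., 2020), target networks (Zhang et al., 2021) and optimistic behavior policies (Meyn, 2024). None of these is known to find $Q^*$ whenever the features represent it. The closest negative results concern particular methods. Mehta & Meyn (2026) show that the projected Bellman equation can have two solutions although $Q^*$ is representable. Perdomo et al. (2022) give a lower bound for policy evaluation methods that use a fixed list of low-order moments. Statistical lower bounds (Wang et al., 2021; Weisz et al., 2021; Foster et al., 2022) apply to all algorithms, but they do not constrain where an algorithm ends up after unlimited exploratory data. Thus it has remained possible that a better correction term, or a third weight vector, would finish the job.

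In this paper we rule this out. We consider all update rules at once and ask how many weights a rule needs if its equilibria are to be correct. Linearly many weights suffice exactly when $\gamma^2K\le1$, a range in which Q-learning needs no repair. Beyond that range, the required number is a power of $d$ whose exponent is proportional to the effective horizon. The spurious equilibria of Greedy-GQ are therefore unavoidable for rules of its kind, and making the behavior policy depend on the weights does not remove them.

The proof starts from the observation that an equilibrium of $m$ weights imposes only $m$ linear conditions on the distribution of the data. The same observation underlies lower bounds on elicitation complexity (Lambert et al., 2008; Frongillo & Kash, 2021). The difficulty here is to meet far more than $d$ arbitrary conditions exactly, while changing $Q^*$ and keeping it exactly representable. We borrow the idea of hiding a reward in a tree with approximate low-dimensional features from Du et al. (2020), and that of hiding information in parities from statistical query lower bounds (Kearns, 1998). We also use Kashin's theorem on widths, and a variant of the $L_1$ rigidity of independent functions (Malykhin, 2022; Malykhin & Ryutin, 2024).

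## 1. The learning problem

Fix the number of actions $K\ge2$, the discount factor $\gamma\in(0,1)$ and a window length $\ell\ge1$. Put
$$p=\frac{\ln K}{\ln(1/\gamma)},$$
so that $\gamma^2K>1$ if and only if $p>2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $K,\gamma,\ell$. We write $[n]=\{1,\dots,n\}$.

An *instance* is an MDP, given by the joint law $P(r,s'|x)$ of the reward and next state at each state-action pair $x=(s,a)$, together with features $\varphi(x)\in\mathbb R^d$. We require the following:

- **(M1)** The sets of states and rewards are finite, and the action set is $[K]$.
- **(M2)** Every stationary policy has a unique stationary state distribution. That of the uniform policy is positive everywhere.
- **(P1)** The $d$ features are linearly independent.
- **(P2)** $Q^*=\varphi^\top\theta^*$ for some $\theta^*\in\mathbb R^d$.

The learner observes one trajectory. We write $X_t=(S_t,A_t)$ and call
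$$O_t=(S_t,A_t,R_{t+1},\dots,S_{t+\ell},A_{t+\ell})$$
the *window* at time $t$.

**Definition 1 (Update rule).** A rule with $m$ weights consists of a function $H(z,o)\in\mathbb R^m$, stationary behavior policies $\pi^b_z$ and stationary target policies $\pi_z$, for $z\in\mathbb R^m$. These may depend in any way on the state space and the features, but not on $P$. The learner follows the behavior policy of its current weights and updates
$$z_{t+1}=z_t+\alpha_tH(z_t,O_t).\tag{1}$$
The *mean field* is $h_P(z)=\mathbb E_P[H(z,O_t)]$, where the expectation is taken in the steady state of $\pi^b_z$. An *equilibrium* is a zero of $h_P$.

Equilibria are the points to which the ODE method proves convergence (Borkar, 2008). Giving different weights different step-sizes does not change them. The latent learning setting of Maei et al. (2010) is the case in which $\pi_z^b$ does not depend on $z$. Q-learning has $m=d$. Greedy-GQ and methods with an averaged target network have $m=2d$, and matrix gain methods have $m=d+d^2$. The weights may also include the parameters of an actor or of auxiliary neural networks.

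**Definition 2 (Soundness).** A rule is *sound* if, on every instance with $d$ features, it has an equilibrium and $\pi_z$ is optimal at every equilibrium $z$. We denote by $m^*(d)$ the least number of weights of a sound rule.

## 2. Derivation of the hard instances

In this section and the next, $p>2$ and $d$ is sufficiently large. Put
$$D=d^{p/2}/(\ln d)^{14p}.$$

The idea is as follows. In a $K$-ary decision tree of depth $L$, a unit reward at one of the $K^L$ leaves is worth about $\gamma^L$ at the root. By Kashin's theorem, $d$ features can represent the action values of *every* reward vector of unit Euclidean norm with error about $d^{-1/2}$. If $d$ is a little larger than $\gamma^{-2L}$, this error is smaller than the value of the root. It can then be cancelled by adjusting the probabilities of restarting. This leaves $K^L\approx d^{p/2}$ places for the reward. The adjustments must also escape the notice of the rule, and for this we route all restarts through a set of states called the hub.

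**Parameters.** Let $L$ be the largest integer with $\gamma^{-2L}L^{16}\le d$, and put
$$Y=[K]^L,\qquad N=K^L,\qquad \beta=\gamma(1-1/L),\qquad u=\beta^{L-1}.$$
Let $k$ be the least even integer with $2^k\ge N$, and let $n=k^2+2$. Then $L=\Theta(\ln d)$ and $n=\Theta(L^2)$. We have $u\ge\gamma^L/e$, and the maximality of $L$ gives $N=\gamma^{-Lp}\ge\gamma^pd^{p/2}/(L+1)^{8p}$. Since $p>2$, it follows that
$$u\ge\frac{L^8}{e\sqrt d},\qquad N\ge dL^3,\qquad D+2n\le \frac N{L^{12}}.\tag{2}$$

**A code for the leaves.** Choose vectors $v(y)\in\mathbb F_2^{n-2}$, $y\in Y$, any $k$ of which are linearly independent. This can be done greedily, because at most $N^{k-1}<2^{n-2}$ vectors are excluded at each step. Define $b(y)\in\{\pm1\}^n$ by $b_i(y)=(-1)^{v_i(y)}$ for $i\le n-2$ and $b_{n-1}(y)=b_n(y)=1$. If $I$ is a uniformly random subset of $[n-2]$, then
$$\chi_y(I)=\prod_{i\in I}b_i(y),\qquad y\in Y,$$
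are $k$-wise independent uniform signs.

**The hub.** Let $\bar I=I\cup\{n-1\}$ if $|I|$ is odd, and $\bar I=I\cup\{n-1,n\}$ otherwise. The hub states are the vectors $\sigma\in\{-1,0,1\}^n$ whose support is $\bar I$ for some $I=I(\sigma)$. Let $\nu$ be the law on the hub obtained by choosing $I$ uniformly and then choosing uniform signs on $\bar I$. Fix any hub state $s_0$.

We shall need a function $\zeta$ from the hub to $[-1,1]$ such that, for all $y$,
$$\mathbb E_\nu[\zeta(\sigma)\mid I]=0,\qquad \mathbb E_\nu\big[\zeta(\sigma)\,|\sigma^\top b(y)|\ \big|\ I\big]=\chi_y(I)/n.\tag{3}$$
To obtain it, note that $s=|\bar I|$ is even and at least 2. For independent uniform signs $\varepsilon_i$, put
$$\kappa_s=\mathbb E\big[\,|\varepsilon_1+\dots+\varepsilon_s|\,\varepsilon_1\cdots\varepsilon_s\big].$$
The sum $t=\varepsilon_3+\dots+\varepsilon_s$ is even. Hence the average of $|t+\varepsilon_1+\varepsilon_2|\varepsilon_1\varepsilon_2$ over $\varepsilon_1,\varepsilon_2$ is
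$$\tfrac14\big(|t+2|+|t-2|-2|t|\big)=\mathbb I\{t=0\}.$$
When $t=0$, the product $\varepsilon_3\cdots\varepsilon_s$ equals $(-1)^{s/2-1}$. Therefore $|\kappa_s|=\Pr(t=0)\ge1/n$, as zero is the most likely of the $s-1$ values of $t$. Set $\zeta(\sigma)=(n\kappa_s)^{-1}\prod_{i\in\bar I}\sigma_i$. The substitution $\varepsilon_i=\sigma_ib_i(y)$ gives (3).

**The base MDP $P_0$.** Outside the hub there are $2n$ branches $j=(i,\varepsilon)\in[n]\times\{\pm1\}$. Put $Y_j=\{y:b_i(y)=\varepsilon\}$. Each branch is a corridor of $\ell$ states followed by a tree, whose nodes are the words over $[K]$ of length less than $L$. We write $(j,w)$, with $w=w'a$, for the pair consisting of node $w'$ of branch $j$ and action $a$. Let $\mathcal X$ be the set of these *tree pairs*, so that $N\le|\mathcal X|\le4nN$. The transitions are as follows.

- At hub state $\sigma$, action $a$ leads to the first state of corridor $(i,\varepsilon)$ with probability $(1+\omega_a\varepsilon\sigma_i)/(2n)$. Here $\omega_1=1$, $\omega_2=-1$, and $\omega_a=0$ for $a>2$.
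- In a corridor, every action moves one step forward. The last step leads to the root of the tree.
- From $(j,w)$ with $|w|<L$, the next state is node $w$ of branch $j$ with probability $1-1/L$, and is otherwise drawn from $\nu$. If $|w|=L$, it is drawn from $\nu$.

Rewards are $\pm4$ and, given the current pair, independent of the next state. Their mean $r_0$ is $N^{-2}(2+\varepsilon2^{-i})$ when action 1 is taken in tree $(i,\varepsilon)$, and zero elsewhere. These tiny means serve only to break ties.

**The features.** Let $\mathcal C\subset\mathbb R^{\mathcal X}$ consist of the functions of $(j,w)$ that depend only on $j$, $|w|$ and the last letter of $w$. Put $d_1=d-2n(LK+\ell)\ge d/2$. By Theorem 8 in Appendix A, there is a $d_1$-dimensional subspace $\mathcal E\subset\mathbb R^{\mathcal X}$ with
$$\min_{f\in\mathcal E}\|g-f\|_\infty\le O\big(\sqrt{L/d}\big)\,\|g\|_2\qquad\text{for all }g\in\mathbb R^{\mathcal X}.\tag{4}$$
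The features span the space $\mathcal F$ of all functions $f$ of pairs such that:

1. the restriction of $f$ to $\mathcal X$ lies in $\mathcal C+\mathcal E$;
2. in the corridors, $f$ depends only on the state;
3. on the hub, $f(\sigma,a)=\gamma\sum_{s'}P_0(s'|\sigma,a)f(s',1)$.

**The perturbed MDPs.** The parameters are a vector $\rho\in\mathbb R^Y$ and a real function $c(x,I)$ of $x\in\mathcal X$ and $I\subseteq[n-2]$. We call $(\rho,c)$ *admissible* if $\|\rho\|_\infty<3/2$ and $\|c\|_\infty<1$. Let $\hat\rho(j,w)=\rho(w)$ if $|w|=L$ and $w\in Y_j$, and let $\hat\rho=0$ at all other pairs. For $r=\pm4$, define
$$P_{\rho,c}(r,s'|x)=\frac12\left[P_0(s'|x)\Big(1+\frac{r\,(r_0(x)+\hat\rho(x))}{16}\Big)+\frac{\nu(s')\zeta(s')\,c(x,I(s'))}{2L}\right].\tag{5}$$
The last term is present only when $x\in\mathcal X$ and $s'$ is in the hub, in which case $P_0(s'|x)\ge\nu(s')/L$. By (3), this term sums to zero over $s'$. Thus, for admissible parameters, (5) is a kernel with mean reward $r_0+\hat\rho$ and with the same support as $P_0=P_{0,0}$.

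All these MDPs satisfy (M1) and (M2). Indeed, every hub state can be reached from every state under every policy, and the uniform policy reaches all states.

## 3. Equilibrium analysis

We use the following conditions on a rule and a weight vector $z^\circ$:

- **(H1)** $z^\circ$ is an equilibrium of the rule under $P_0$.
- **(H2)** Near $z^\circ$, the map $H(\cdot,o)$ is continuously differentiable for every $o$, and $\pi^b_z$ does not depend on $z$.

We also use the following condition on the step-sizes:

- **(S1)** The $\alpha_t$ are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

Our main result is the following theorem.

**Theorem 1.** *Let $\gamma^2K>1$ and let $d$ be sufficiently large. Consider any rule with $m\le D$ weights, and any $z^\circ$ satisfying (H1).*

*(a) There is an instance $P$, with the same states and features as $P_0$, under which $z^\circ$ is still an equilibrium and the policy $\pi=\pi_{z^\circ}$ satisfies*
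$$V_P^{\pi}(s_0)\le V_P^*(s_0)/\sqrt d,\qquad V_P^*(s_0)>0.\tag{6}$$

*(b) If (H2) holds and the Jacobian $\nabla h_{P_0}(z^\circ)$ is nonsingular, then $P$ can be chosen so that $\nabla h_P(z^\circ)$ is nonsingular.*

*(c) If (H2) holds and $m(m+1)\le D$, then $P$ can be chosen so that $\nabla h_P(z^\circ)=\nabla h_{P_0}(z^\circ)$. Suppose further that all eigenvalues of this matrix have negative real part and that (S1) holds. Then, under $P$, the iterates (1) converge to $z^\circ$ with a probability that tends to one as $\|z_0-z^\circ\|$ and $\sum_t\alpha_t^2$ tend to zero.*

Part (a) assumes no regularity of the rule. Part (b) shows that the failure is not confined to exceptional MDPs. By the implicit function theorem, every kernel close to $P$ with the same support has an equilibrium close to $z^\circ$. Its policy is nearly as poor if $\pi_z$ is continuous at $z^\circ$.

The proof has four steps. We first check that $P_0$ is a well-behaved instance. Next, we show that the law of a window is affine in $(\rho,c)$. We then reduce the representability of $Q^*$ to linear equations, with one system for each leaf $y$. Finally, we show that for most leaves this system can be solved without changing $m$ prescribed expectations.

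### 3.1. The base instance

**Proposition 2.** *The space $\mathcal E$ can be chosen so that $P_0$ is an instance with exactly $d$ features and the following hold. The optimal action $\pi^*(s)$ is unique outside the corridors. Under uniform behavior, the matrix*
$$A=\mathbb E_{P_0}\big[\varphi(X_t)\,\big(\varphi(X_t)-\gamma\varphi(S_{t+1},\pi^*(S_{t+1}))\big)^\top\big]$$
*is nonsingular.*

*Proof.* By symmetry, the optimal value of a tree node depends only on its branch and depth. Hence $Q^*\in\mathcal F$, and action 1 is the only optimal action in the trees. The value of the root of branch $(i,\varepsilon)$ is a strictly increasing affine function of $\varepsilon2^{-i}$, and this function is the same for all branches. Therefore $Q^*(\sigma,a)$ is a constant plus a positive multiple of $\omega_a\sum_i\sigma_i2^{-i}$. This sum is nonzero because $\sigma\ne0$, so the optimal action is unique on the hub.

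Take as features the indicators of the classes defining $\mathcal C$, the indicators of the corridor states, and a basis $f_1,\dots,f_{d_1}$ of $\mathcal E$. Extend each to the hub by condition 3. Then $\det A$ is a polynomial in the entries of $f_1,\dots,f_{d_1}$. We show that it is not identically zero.

Consider, in one branch, the $N/K>d_1$ pairs $(j,w)$ with $|w|=L$ and last letter 2. They form one class and are equally likely. Choose the $f_i$ to be linearly independent, supported on this class and of zero sum. They vanish at optimal actions and are orthogonal to the indicators. So $A$ is block triangular, and one diagonal block is a positive definite Gram matrix.

Hub pairs contribute nothing to $A$, by condition 3. The indicator features are nonnegative and sum to at most one at every pair. Hence the other diagonal block is a positive diagonal matrix times $\mathrm{Id}-\gamma\bar P$, with $\bar P$ substochastic. Thus $\det A\ne0$ for this choice.

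It follows that an arbitrarily small change in a basis of $\mathcal E$ makes $A$ nonsingular, which also gives (P1). Such a change at most doubles the constant in (4), because the approximants of unit vectors have bounded coefficients. □

In particular, Greedy-GQ with uniform behavior satisfies the hypotheses of Theorem 1(b) at $z^\circ=(\theta^*,0)$. With $C=\mathbb E_{P_0}[\varphi(X_t)\varphi(X_t)^\top]$, its Jacobian there is the nonsingular matrix
$$-\begin{pmatrix}A&C-A^\top\\A&C\end{pmatrix}.$$

### 3.2. The law of a window

**Proposition 3.** *Fix a stationary behavior policy $\pi^b$. There is a signed measure on windows that is affine in $(\rho,c)$, and there are $2n$ homogeneous linear equations in $c$, with the following property. If $(\rho,c)$ is admissible and satisfies these equations, then this measure is the steady-state law of a window under $P_{\rho,c}$.*

*Proof.* Let $\mu_0$ be the stationary distribution under $P_0$, and put $\mu_0(s,a)=\mu_0(s)\pi^b(a|s)$. Define $\mu=\mu_0$ off the hub, and on the hub let
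$$\mu(\sigma)=\sum_{x\in\mathcal X}\mu_0(x)P_{\rho,c}(\sigma|x).$$
This is affine in $c$ and does not involve $\rho$. The total mass of $\mu$ is one, by (3).

The balance equations hold at the hub by definition. They are unchanged at all other states, except the first state $s$ of each corridor. There they read
$$\sum_{\sigma,a}\big(\mu(\sigma)-\mu_0(\sigma)\big)\,\pi^b(a|\sigma)\,P_0(s|\sigma,a)=0.$$
These are the $2n$ equations.

Assign to each window the product of $\mu$ at its first state, its action probabilities and its transition probabilities (5). The first factor depends on the parameters only if the first state is in the hub. A transition factor depends on them only if it leads into the hub. Visits to the hub are at least $\ell+2$ steps apart, so each product has at most one such factor. □

### 3.3. Representability

Let $e_y\in\mathbb R^Y$ be the unit vector at $y$, and put
$$F=\frac{\gamma^{\ell+2}u}{4Ln^2}=\Theta(uL^{-5}).$$

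**Proposition 4.** *Let $y\in Y$, and let $\rho_y\in\mathbb R^Y$ satisfy $\|\rho_y\|_2\le1$ and $\|\rho_y-e_y\|_2\le3L^{-6}$. There are $Q_y\in\mathcal F$ and $\tau_y\in\mathbb R^{\mathcal X}$ with*
$$\max_aQ_y(s_0,a)\ge\gamma^{\ell+1}u/2,\qquad\|\tau_y-\hat\rho_y\|_\infty=O(F/L),$$
*such that $Q_y$ is the optimal action-value function of $P_{\rho,c}$ for every admissible $(\rho,c)$ satisfying*
$$\hat\rho(x)+F\,\mathbb E_I[c(x,I)\chi_y(I)]=\tau_y(x)\qquad\text{for all }x\in\mathcal X.\tag{7}$$

*Proof.* Define $U\in\mathbb R^{\mathcal X}$ by $U(j,w)=\hat\rho_y(j,w)$ for $|w|=L$, and by $U(j,w)=\beta\max_aU(j,wa)$ for $|w|<L$. Every leaf belongs to exactly $n$ of the sets $Y_j$, so the sum of $U^2$ over level $L$ is at most $n$. The sum of $U^2$ over any other level is at most the sum over the next deeper level. Hence $\|U\|_2\le\sqrt{nL}$. By (4) and (2), some element of $\mathcal E$ is within $O(L^2/\sqrt d)=O(uL^{-6})$ of $U$ in the maximum norm.

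On level one, $U(j,a)$ is within $3uL^{-6}$ of $u\,\mathbb I\{y\in Y_j,\ y_1=a\}$. Also, $\mathcal C$ contains every function supported on that level. So there is $\tilde U\in\mathcal C+\mathcal E$ with
$$\tilde U(j,a)=u\,\mathbb I\{y\in Y_j,\ y_1=a\},\qquad\|\tilde U-U\|_\infty=O(uL^{-6}).$$

Put $\lambda_L=\gamma$ and $\lambda_t=\gamma/L+\beta\lambda_{t+1}$, so that $0<\lambda_t\le\gamma$. For a constant $\bar V$ to be chosen, let
$$Q_y(j,w)=\tilde U(j,w)+\lambda_{|w|}\bar V.$$
Extend $Q_y$ backward through the corridors and to the hub by the Bellman optimality equation. At those pairs the equation does not involve $(\rho,c)$, and the resulting function lies in $\mathcal F$.

Write $V_y(s)=\max_aQ_y(s,a)$. At the root of branch $j$ this equals $u\,\mathbb I\{y\in Y_j\}+\lambda_1\bar V$. From $(\sigma,a)$, the probability of entering a branch with $y\in Y_j$ is $1/2+\omega_a\sigma^\top b(y)/(2n)$. Therefore
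$$V_y(\sigma)=\gamma^{\ell+1}\Big(\lambda_1\bar V+\frac u2+\frac{u\,|\sigma^\top b(y)|}{2n}\Big).\tag{8}$$
Choose $\bar V$ so that $\bar V=\mathbb E_\nu[V_y(\sigma)]$. This equation has a unique solution, and it is positive, because $\gamma^{\ell+1}\lambda_1<1$. The bound at $s_0$ follows from (8).

It remains to consider the Bellman equation at a tree pair $x=(j,w)$. By (3) and (8), the last term of (5) contributes
$$\frac\gamma{2L}\,\mathbb E_\nu\big[\zeta(\sigma)c(x,I)V_y(\sigma)\big]=F\,\mathbb E_I[c(x,I)\chi_y(I)]$$
to the backup of $Q_y$. The full backup is therefore
$$r_0(x)+\hat\rho(x)+\beta\max_a\tilde U(j,wa)+\lambda_{|w|}\bar V+F\,\mathbb E_I[c(x,I)\chi_y(I)],$$
where the maximum is read as zero when $|w|=L$. This equals $Q_y(x)$ exactly when (7) holds with
$$\tau_y(x)=\tilde U(x)-\beta\max_a\tilde U(j,wa)-r_0(x).$$
Finally, the definition of $U$ and (2) give
$$\|\tau_y-\hat\rho_y\|_\infty\le2\|\tilde U-U\|_\infty+3N^{-2}=O(uL^{-6})=O(F/L).\qquad\square$$

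### 3.4. Matching expectations

**Proposition 5.** *Fix stationary policies $\pi^b$ and $\pi$, and a function $f$ from windows to $\mathbb R^m$, where $m\le D$. There is an instance $P=P_{\rho,c}$ that satisfies (6) and, in the steady state of $\pi^b$,*
$$\mathbb E_P[f(O_t)]=\mathbb E_{P_0}[f(O_t)].$$
*If $G$ maps windows to $m\times m$ matrices and $\mathbb E_{P_0}[G(O_t)]$ is nonsingular, then $P$ can be chosen so that $\mathbb E_P[G(O_t)]$ is also nonsingular.*

*Proof.* By Proposition 3, there are linear maps $\Lambda$ and $\Gamma$, of ranks at most $m$ and $m'=m+2n$, such that the expectation of $f$ is unchanged whenever $(\rho,c)$ is admissible, $\Lambda\rho=0$ and $\Gamma c=0$. Here $\Gamma$ includes the $2n$ balance equations. By (2), $m'\le N/L^{12}$.

*Choice of the rewards.* Let $\Pi$ be the orthogonal projection onto $\ker\Lambda$, and put $\rho_y=\Pi e_y$. Then $\|\rho_y\|_2\le1$ and $\sum_y\|\rho_y-e_y\|_2^2\le m$. Hence all but $N/8$ leaves satisfy
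$$\|\rho_y-e_y\|_2\le\sqrt{8m/N}\le3L^{-6}.$$

Define $\eta_j\in\mathbb R^Y$ as follows. For $w\in Y_j$, let $\eta_j(w)$ be the product of the probabilities that $\pi$ gives to the successive letters of $w$ in tree $j$. For other $w$, let it be zero. Then $\|\eta_j\|_2\le\|\eta_j\|_1\le1$, so
$$\sum_y\sum_j(\eta_j^\top\rho_y)^2=\sum_j\|\Pi\eta_j\|_2^2\le2n.$$
Hence, for all but $N/8$ leaves, $\rho=\rho_y$ satisfies
$$\max_j|\eta_j^\top\rho|<4\sqrt{n/N}.\tag{9}$$

*Choice of the transitions.* At least $3N/4$ leaves have both properties. For each of them, take $\tau_y$ from Proposition 4 and put $\xi_y=(\tau_y-\hat\rho_y)/F$. Since $k=\Theta(L)$, we have
$$\|\xi_y\|_\infty=O(1/L)\le1/(128\sqrt k).$$
Lemma 9 in Appendix A gives a set $Z_1$ of at least $3N/4-2m'$ of these leaves, and for each $y\in Z_1$ a function $c_y\in\ker\Gamma$, such that $\|c_y\|_\infty\le1/2$ and $(\rho_y,c_y)$ solves (7).

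For $y\in Z_1$, let $\mathcal A_y$ be the affine space of all solutions of (7) in $\ker\Lambda\times\ker\Gamma$. Every point of $\mathcal A_y$ close enough to $(\rho_y,c_y)$ is admissible and satisfies (9). Its MDP $P$ preserves the expectation of $f$. By Proposition 4, $P$ is an instance and $V_P^*(s_0)\ge\gamma^{\ell+1}u/2$.

*The value of $\pi$.* The probability of leaving a tree at each step does not depend on $c$. Thus one pass through tree $j$ collects expected $\hat\rho$-reward $u\,\eta_j^\top\rho$, discounted to the time of entering the root. Summing over passes and adding the contribution of $r_0$ gives
$$V_P^\pi(s_0)\le\frac{4u\sqrt{n/N}+3N^{-2}}{1-\gamma}=O\big(uL/\sqrt N\big).$$
Since $N\ge dL^3$, (6) follows. This proves the first claim.

*Nonsingularity.* Let $\Phi(\rho,c)$ be the determinant of the integral of $G$ against the measure of Proposition 3. It is a polynomial of degree at most $m$, and $\Phi(0,0)\ne0$. If the second claim fails, then for each $y\in Z_1$ this polynomial vanishes on a neighborhood of $(\rho_y,c_y)$ in $\mathcal A_y$. It then vanishes on all of $\mathcal A_y$.

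The spaces $W_y=\{g(x)\chi_y(I):g\in\mathbb R^{\mathcal X}\}$ are mutually orthogonal. Suppose that their sum over $y\in Z_1$ contains a nonzero element of $(\ker\Gamma)^\perp$. Discarding a leaf at which this element has a nonzero component lowers the dimension of the intersection. After at most $m'$ such steps we obtain $Z_2\subseteq Z_1$ with
$$\Big(\bigoplus_{y\in Z_2}W_y\Big)\cap(\ker\Gamma)^\perp=\{0\},\qquad |Z_2|\ge 3N/4-3m'>m.$$
The first property says that the map $c\mapsto(\mathbb E_I[c(\cdot,I)\chi_y(I)])_{y\in Z_2}$ takes $\ker\Gamma$ onto $(\mathbb R^{\mathcal X})^{Z_2}$. So we can choose $c^{(y)}\in\ker\Gamma$ with
$$F\,\mathbb E_I[c^{(y)}(\cdot,I)\chi_{y'}(I)]=\mathbb I\{y=y'\}\,\tau_y,\qquad y,y'\in Z_2.$$

Consider the polynomial $\Phi\big(0,\sum_{y\in Z_2}a_yc^{(y)}\big)$ in the real variables $a_y$. It is nonzero at the origin and has degree at most $m$. It vanishes whenever some $a_y=1$, because its argument then lies in $\mathcal A_y$. It is therefore divisible by $\prod_{y\in Z_2}(a_y-1)$, which has degree greater than $m$. This is a contradiction. □

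*Proof of Theorem 1.* Apply Proposition 5 with $\pi^b=\pi^b_{z^\circ}$ and $\pi=\pi_{z^\circ}$. For (a), take $f=H(z^\circ,\cdot)$. Under (H2), $\nabla h_P(z^\circ)=\mathbb E_P[\nabla_zH(z^\circ,O_t)]$. For (b), take in addition $G=\nabla_zH(z^\circ,\cdot)$. For (c), let $f$ list the $m+m^2$ entries of $H(z^\circ,\cdot)$ and $\nabla_zH(z^\circ,\cdot)$, and apply Lemma 10 in Appendix A. □

Proposition 5 has two further consequences. First, for a discontinuous rule it is usual to call $z^\circ$ an equilibrium when zero lies in the convex hull of the limit values of the mean field at $z^\circ$, as in Maei et al. (2010). Theorem 1(a) holds for this notion too, if $H$ is locally bounded and the behavior policy is fixed. Indeed, there are finitely many windows, so some convex combination $f$ of limit values of $H(z,\cdot)$ has mean zero under $P_0$. We apply the proposition to this $f$.

Second, consider a deterministic method that sees the data of a fixed behavior policy only through at most $D$ *exact* expectations of functions of a window, chosen adaptively. Let $f$ list the expectations that it requests under $P_0$, and let $\pi$ be its output. The method runs identically under $P$, and so it fails there. This covers least-squares policy iteration (Lagoudakis & Parr, 2003) with unlimited data and $o(D/d^2)$ iterations.

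## 4. Removing the spurious equilibria with polynomially many weights

In this section we show that the threshold in Theorem 1 is exact and that its exponent has the right order.

**Theorem 6.** *For every even integer $q\ge p$, there is a sound rule with uniform behavior that uses one transition per update and has $\binom{d+q-1}{q-1}-1$ weights. For $q=2$ this rule is Q-learning.*

For $q=2$ the argument is essentially that of Melo et al. (2008). For larger $q$ we measure errors in the $L_q$ norm (cf. Munos, 2007) and predict by solving an equation, as in defensive forecasting (Vovk et al., 2005).

*Proof.* Let $\mathrm{mon}(\theta)$ list the monomials in $\theta\in\mathbb R^d$ of degrees $1,\dots,q-1$. For $v\in\mathbb R$, define $\psi(x,v)$ by the expansion
$$(\theta^\top\varphi(x)-v)^{q-1}=\mathrm{mon}(\theta)^\top\psi(x,v)-v^{q-1}.$$
Let $Q_z(x)$ be the least real solution $v$ of $z^\top\psi(x,v)=v^{q-1}$. A solution exists because the equation has odd degree. Let $\pi_z$ be greedy with respect to $Q_z$, and put
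$$H(z,O_t)=\Big(R_{t+1}+\gamma\max_aQ_z(S_{t+1},a)-Q_z(X_t)\Big)\,\psi\big(X_t,Q_z(X_t)\big).$$
At $z^*=\mathrm{mon}(\theta^*)$ we have $Q_{z^*}=Q^*$, so $z^*$ is an equilibrium.

For arbitrary $z$, put $\Delta=Q^*-Q_z$ and $M=\max_a|\Delta(S_{t+1},a)|$. The definition of $Q_z$ gives
$$(z^*-z)^\top\psi(x,Q_z(x))=\Delta(x)^{q-1}.$$
The Bellman equation and Young's inequality now give
$$(z^*-z)^\top h_P(z)\ \ge\ \mathbb E\big[\Delta(X_t)^q-\gamma|\Delta(X_t)|^{q-1}M\big]\ \ge\ \frac1q\,\mathbb E\big[\Delta(X_t)^q-\gamma^qM^q\big].$$
In the steady state of the uniform policy, $\mathbb E[M^q]\le K\,\mathbb E[\Delta(X_t)^q]$. Since $\gamma^qK\le1$, the right-hand side is nonnegative.

Young's inequality is strict unless $|\Delta(X_t)|=\gamma M$. If $\Delta\ne0$, it is therefore strict whenever $X_t$ maximizes $|\Delta|$, an event of positive probability. Thus $(z^*-z)^\top h_P(z)>0$ whenever $Q_z\ne Q^*$, and the rule is sound. For $q=2$ we have $\psi(x,v)=\varphi(x)$ and $Q_z=z^\top\varphi$. □

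Theorems 1 and 6 together give the following.

**Corollary 7.** *Sound rules with $O(d)$ weights exist if and only if $\gamma^2K\le1$. If $\gamma^2K>1$, then for all large $d$,*
$$\frac{d^{p/2}}{(\ln d)^{14p}}\ <\ m^*(d)\ \le\ O\big(d^{\,2\lceil p/2\rceil-1}\big).$$

With two actions, linearly many weights fail as soon as $\gamma>2^{-1/2}\approx0.71$. Quadratically many fail as soon as $\gamma>2^{-1/4}\approx0.84$. At $\gamma=0.99$ we have $p\approx68.97$, so $d^{34}<m^*(d)\le O(d^{69})$ for large $d$.

## 5. Conclusions and future work

We have shown that an incremental rule with linear memory cannot both have equilibria and have only correct ones, except in the range of discount factors where Q-learning already does so. This holds with unlimited data and with features that represent $Q^*$ exactly. The required number of weights is $d^{\Theta(p)}$.

The result has several limits. It is asymptotic in $d$, and the logarithmic factors are large. The loss in (6) is relative, and the optimal value there is of order $d^{-1/2}$ up to logarithmic factors. The exponents in Corollary 7 differ by a factor of about two. We obtain *attracting* spurious equilibria only below $d^{p/4-o(1)}$ weights, and we do not claim that they attract every initialization. Theorem 6 establishes soundness but gives no rate of convergence. Finally, the lower bound does not cover replay buffers, untruncated eligibility traces, or search procedures whose auxiliary weights never settle. These are the natural places to look for a linear-memory algorithm with global guarantees.

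## A. Results on linear and stochastic approximation

The first result is classical.

**Theorem 8** (Kashin, 1977; Garnaev & Gluskin, 1984). *There is an absolute constant $C_0$ such that, for all integers $1\le d_1<M$, some $d_1$-dimensional subspace $\mathcal E\subset\mathbb R^M$ satisfies*
$$\min_{f\in\mathcal E}\|g-f\|_\infty\le C_0\sqrt{\frac{\ln(eM/d_1)}{d_1}}\ \|g\|_2\qquad\text{for all }g\in\mathbb R^M.$$

The next result is dual to an $L_1$ rigidity estimate of the kind proved by Malykhin (2022) and Malykhin & Ryutin (2024). We need vector coefficients and limited independence, so we give a full proof.

**Lemma 9.** *Let $\mathcal X$ be finite and let $I$ be uniform on a finite set. Let $k\ge6$ be even, and let $(\chi_y(I))$ be a family of at most $2^k$ uniform signs that are $k$-wise independent. Let $\Gamma$ be a linear map of rank at most $m$ on the functions $c(x,I)$. Let $\xi_y\in\mathbb R^{\mathcal X}$ satisfy $\|\xi_y\|_\infty\le1/(128\sqrt k)$. Then, for all but at most $2m$ indices $y$, the set*
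$$\mathcal K_y=\big\{c:\ \|c\|_\infty\le1/2,\ \ \mathbb E_I[c(x,I)\chi_y(I)]=\xi_y(x)\text{ for all }x\big\}$$
*meets $\ker\Gamma$.*

*Proof.* Write $\langle h,c\rangle=\sum_x\mathbb E_I[hc]$ and $\|h\|_1=\sum_x\mathbb E_I|h|$. Let $Z$ be the set of indices for which the claim fails, and let $y\in Z$. The set $\mathcal K_y$ is compact and convex, and it contains $\xi_y\chi_y$. By separation, there is $h_y\in(\ker\Gamma)^\perp$ with $\langle h_y,c\rangle>0$ for all $c\in\mathcal K_y$.

Decompose $h_y=g_y\chi_y+h_y'$, where $g_y(x)=\mathbb E_I[h_y\chi_y]$. With $s=\operatorname{sign}h_y'$, the function
$$c=\xi_y\chi_y-\tfrac18\big(s-\chi_y\,\mathbb E_I[\chi_ys]\big)$$
belongs to $\mathcal K_y$. Hence
$$0<\langle h_y,c\rangle=\sum_xg_y(x)\xi_y(x)-\tfrac18\|h_y'\|_1.$$
In particular $g_y\ne0$. After rescaling $h_y$, we have
$$\|g_y\|_1=1,\qquad\|h_y'\|_1\le1/(16\sqrt k).\tag{10}$$

As $(x,I)$ varies, the vectors $(h_y(x,I))_{y\in Z}$ span a subspace of $\mathbb R^Z$ of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement, and put
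$$v(x,I)=\Pi\,\big(\operatorname{sign}(g_y(x))\,\chi_y(I)\big)_{y\in Z}.$$
The $\chi_y$ are orthonormal, so
$$\sum_{y\in Z}\langle g_y\chi_y,v_y\rangle=\sum_{y\in Z}\Pi_{yy}\ge|Z|-m.\tag{11}$$

For fixed $x$, each coordinate of $v$ is a linear combination of the signs whose coefficients have Euclidean norm at most one. Its $k$th moment is the same as for fully independent signs, and hence is at most the Gaussian moment $(k-1)!!\le k^{k/2}$.

Let $\tilde v(x,I)=v(x,I)$ if $\|v(x,I)\|_\infty\le4\sqrt k$, and let $\tilde v(x,I)=0$ otherwise. For every $x$,
$$\mathbb E_I\|v(x,I)-\tilde v(x,I)\|_\infty\le\frac{2^kk^{k/2}}{(4\sqrt k)^{k-1}}=\frac{4\sqrt k}{2^k}\le\frac14.\tag{12}$$
At every $(x,I)$, the vector $\tilde v$ is orthogonal to $(h_y)_{y\in Z}$. Using (11), (12) and (10) in turn, we obtain
$$0=\sum_{y\in Z}\Big(\langle g_y\chi_y,v_y\rangle-\langle g_y\chi_y,v_y-\tilde v_y\rangle+\langle h_y',\tilde v_y\rangle\Big)\ \ge\ |Z|-m-\frac{|Z|}4-\frac{|Z|}4.$$
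Thus $|Z|\le2m$. □

The last result is a standard lock-in estimate (Benveniste et al., 1990; Borkar, 2008). We include the argument for our setting.

**Lemma 10.** *Consider an instance $P$ and an equilibrium $z^\circ$ under $P$. Assume (H2) and (S1), and that all eigenvalues of $\nabla h_P(z^\circ)$ have negative real part. Then $\Pr(z_t\to z^\circ)$ tends to one as $\|z_0-z^\circ\|$ and $\sum_t\alpha_t^2$ tend to zero.*

*Proof.* Translate so that $z^\circ=0$. Lyapunov's equation gives an inner product, a constant $\lambda>0$ and a closed ball about zero on which (H2) holds and $\langle z,h_P(z)\rangle\le-\lambda\|z\|^2$. Put $f(z,o)=\langle z,H(z,o)-h_P(z)\rangle$. Below, $C_1$ denotes a constant that depends only on the rule and the instance. While $z_t$ is in the ball,
$$\|z_{t+1}\|^2\le(1-2\lambda\alpha_t)\|z_t\|^2+2\alpha_tf(z_t,O_t)+C_1\alpha_t^2.\tag{13}$$

Until the iterates leave the ball, the windows form a finite Markov chain with one recurrent class. Call its transition operator $\mathsf P$. Since $f(z,\cdot)$ has stationary mean zero, we can write $f=\hat f-\mathsf P\hat f$, with $\hat f$ bounded and Lipschitz in $z$ on the ball. Thus
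$$f(z_t,O_t)=\big[\hat f(z_t,O_{t+1})-\mathsf P\hat f(z_t,O_t)\big]+\big[\hat f(z_t,O_t)-\hat f(z_t,O_{t+1})\big].$$
Multiply by $\alpha_t$ and sum up to the exit time. The first bracket gives a martingale with variance at most $C_1\sum_t\alpha_t^2$. By summation by parts, the second gives a convergent series whose partial sums are bounded in absolute value by $C_1(\alpha_0+\sum_t\alpha_t^2)$.

Doob's inequality and (13) show that, with probability tending to one, the iterates never leave the ball. On that event, $\sum_t\alpha_tf(z_t,O_t)$ converges almost surely. Then (13) implies that $\|z_t\|^2$ converges and that $\sum_t\alpha_t\|z_t\|^2<\infty$. Since $\sum_t\alpha_t=\infty$, the limit is zero. □
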